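# The price of strictly causal encoding in empirical coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes coordinate with a finite memoryless source during $N$ stages. The encoder is strictly causal and the decoder is non-causal. We study the redundancy: the expected total cost of the best code, minus $N$ times the best cost in the empirical coordination region.

Suppose that the channel is noiseless, the information constraint is active, and the Lagrangian value is twice continuously differentiable near the optimal slope. We prove that the redundancy is then asymptotic to an explicit constant times $N^{1/3}(\log N)^{2/3}$. The converse puts no limit on memory or delay. The optimum is attained by chaining blocks whose lengths follow a squared sine. If the optimum instead lies strictly inside a time-sharing segment, the redundancy over a noiseless channel is asymptotic to an explicit constant times $(\log N)^2$. For every discrete memoryless channel we prove the bound $O(\sqrt{N\log N})$, whose exponent cannot be improved in general.

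## 1 Introduction

Autonomous devices that pursue a common objective must communicate about an environment that they discover as time passes. Their signals carry information and also affect the objective. Empirical coordination [1], [2] describes the joint frequencies of states, signals and actions that such devices can sustain, and hence their best long-run cost.

For two nodes and a strictly causal encoder, Cuff and Schieler [3] found the coordination region. The achievability argument, as in [4], uses each block to describe the previous one. Cervia, Luzzi, Le Treust and Bloch [5] implemented this chaining with polar codes, and they point out in [6] that chaining is ill suited to applications with delay constraints. It is therefore natural to ask how much of the finite-horizon loss comes from chaining, and how much from causality itself.

For a non-causal encoder and a noiseless link, the finite-horizon loss is well studied. The total excess distortion of fixed-rate compression has order $\log N$, by Pilc [7] and Zhang, Yang and Wei [8]. Massicot, Cervia and Le Treust [9] recently obtained the second-order rate of empirical coordination under a typicality criterion. Causal source codes [10] constrain the reconstruction, and delay–redundancy tradeoffs such as [11] impose a deadline on each symbol. Here only the transmitted signals are constrained. We know of no earlier lower bound beyond the logarithmic one for this model over a noiseless channel.

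We determine the exact asymptotics of the loss in expected cost for a noiseless channel with an active information constraint. Under a smoothness assumption its order is $N^{1/3}(\log N)^{2/3}$, and chaining attains the optimal constant if its blocks first grow and then shrink.

The exponent has a simple heuristic explanation. The encoder holds a backlog of $b(t)$ nats, which it has observed and not yet sent. Changing the backlog moves the description rate away from its optimum, at a cost proportional to $b'(t)^2$. A small backlog forces early decisions, at a cost proportional to $(\log N)/b(t)$. The sum is the Lagrangian of Kepler's problem. The main difficulty is to show that every code pays the second cost, including codes with no block structure.

Section 2 gives the model and the results, and Section 3 constructs the code. Section 4 proves the results for noiseless channels, and Section 5 treats noisy channels.

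## 2 Problem statement

### 2.1 Notation

Alphabets are finite, logarithms are natural, and $L=\log N$. We write $S_{a:b}=(S_a,\dots,S_b)$. A *window* $(a,b]$ is the set of times $a+1,\dots,b$. The positive constants $c,C$ may change from line to line. They may depend on the model and on a fixed parameter $\varepsilon$, but not on $N$, which is assumed large.

### 2.2 System model and main results

The source $S_{1:N}$ is i.i.d. with a law $P_S$ of full support. At time $t$, Node 1 chooses $X_t\in\mathcal X$ as a function of $S_{1:t-1}$, where $|\mathcal X|\ge2$. A memoryless channel $P_{Y|X}$ outputs $Y_t$. Node 2 chooses $\widehat S_{1:N}$ as a function of $Y_{1:N}$. Both nodes may use common and private randomness. Fix a cost $d(s,x,y,\hat s)\in[0,1]$.

**Definition 1.** The *coordination region* $\mathcal C$ is the set of laws to which the empirical distribution of $(S,X,Y,\widehat S)_{1:N}$ can be made to converge in probability. With $D=\min_{P\in\mathcal C}\mathbb E_P\,d$, the *redundancy* is
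$$\Delta_N=\min_{\text{codes}}\ \mathbb E\sum_{t=1}^N d(S_t,X_t,Y_t,\widehat S_t)-ND .$$

Thus $\Delta_N/N$ measures how far the expected empirical distributions at horizon $N$ stay from the boundary of $\mathcal C$ in the direction $d$. The minimum is attained by a deterministic code.

**Theorem 2** (Cuff and Schieler [3]). *The region $\mathcal C$ consists of the marginals of the laws $P_SP_XP_{U|SX}P_{Y|X}P_{\widehat S|UY}$, with $U$ finite, such that $I(U;S|X)\le I(X;Y)$.*

When the channel is noiseless, meaning $Y=X$, we write $d(s,x,\hat s)$. The constraint becomes $I(S;\widehat S|X)\le H(X)$. For $\lambda>0$ put
$$F_x(\lambda)=\min_{P_{\widehat S|S}}\big\{\lambda\,\mathbb E\,d(S,x,\widehat S)+I(S;\widehat S)\big\},$$
$$F(\lambda)=-\log\sum_xe^{-F_x(\lambda)},\qquad p_\lambda(x)=e^{F(\lambda)-F_x(\lambda)} .$$
Then $F(\lambda)$ is the minimum of $\lambda\,\mathbb Ed+I(S;\widehat S|X)-H(X)$ over the laws $P_SP_XP_{\widehat S|SX}$, and $p_\lambda$ is the minimizing input law. Hence
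$$\psi(\lambda)=\lambda D-F(\lambda)$$
is convex and nonnegative.

We call the constraint *active* if $\psi(\lambda_*)=0$ for some $\lambda_*>0$. By Lagrange duality, this holds whenever $D$ exceeds the unconstrained cost $\min_x\mathbb E\min_{\hat s}d(S,x,\hat s)$. We let $H$ be the entropy of $p_{\lambda_*}$.

**Theorem 3.** *Let the channel be noiseless and the constraint active. Suppose that $F$ is twice continuously differentiable near $\lambda_*$. Then $V=-\lambda_*^2F''(\lambda_*)$ is positive, and*
$$\Delta_N\sim\frac1{\lambda_*}\left(\frac{3\pi^2H^2}{2V}\right)^{1/3}N^{1/3}(\log N)^{2/3}.$$

If $d$ does not depend on $x$, the problem is lossy compression at rate $R=\log|\mathcal X|$, with the description sent while the source is being observed. Let $D_S(\cdot)$ be the distortion-rate function.

**Corollary 4.** *In this case, suppose that $D_S$ is twice continuously differentiable near $R$, with $D_S'(R)<0<D_S''(R)$. Then the least expected distortion per letter is*
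$$D_S(R)+(1+o(1))\left(\frac{3\pi^2}{2}R^2D_S'(R)^2D_S''(R)\right)^{1/3}\left(\frac{\log N}{N}\right)^{2/3}.$$

Indeed, $F(\lambda)=\min_r\{\lambda D_S(r)+r\}-R$ gives $H=R$, $\lambda_*=1/|D_S'(R)|$ and $V=|D_S'(R)|/D_S''(R)$. For comparison, the non-causal excess found in [8] is $|D_S'(R)|\log N/(2N)$.

A corner of $F$ corresponds to time-sharing, and it leads to a different order.

**Theorem 5.** *Let the channel be noiseless and the constraint active. Suppose that $\psi'(\lambda_*-)<0<\psi'(\lambda_*+)$, and put $I_\pm=H+\lambda_*\psi'(\lambda_*\pm)$. Then $I_-\ge0$ and*
$$\Delta_N\sim\frac1{4\lambda_*}\left(\frac1{\log(I_+/H)}+\frac1{\log(H/I_-)}\right)(\log N)^2,$$
*where the second fraction is $0$ if $I_-=0$.*

**Theorem 6.** *For every discrete memoryless channel and every cost, $\Delta_N=O(\sqrt{N\log N})$.*

The exponent in Theorem 6 cannot be lowered in general. Take a uniform binary source with Hamming cost, and let each stage consist of two uses of a binary symmetric channel with capacity in $(0,\frac12\log2)$. Then $\Delta_N\ge c\sqrt N$ even for non-causal encoders [12, Theorem 1].

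**Remark 7.** Let all alphabets be binary, $S$ uniform, and $d=(\mathbf 1\{s\ne\hat s\}+x)/2$. Then $F(\lambda)=\log2-2\log(1+e^{-\lambda/2})$, and Theorem 3 applies with a constant of about $0.305$.

For Theorem 5, take a uniform source on four letters, binary $X$, Hamming cost, and an extra reconstruction letter of cost $1/3$. Then $I_-=0$, $H=\log 2$ and $I_+\approx1.12$.

**Remark 8.** We do not determine the exact asymptotics for noisy channels, or at borderline slopes covered by neither Theorem 3 nor Theorem 5. Our codebooks are random, and we make no claim about complexity.

## 3 Coding scheme

In Sections 3 and 4 the channel is noiseless, the constraint is active, and all slopes $\lambda$ lie in $[\lambda_*/2,2\lambda_*]$.

**Optimal laws.** We use the following standard facts of rate-distortion theory [13, Section 9.4]. First,
$$F_x(\lambda)=\min_q\ \mathbb E\Big[-\log\sum_{\hat s}q(\hat s)e^{-\lambda d(S,x,\hat s)}\Big].$$
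For a minimizer $q_x$, put
$$j_\lambda(s,x)=-\log\sum_{\hat s}q_x(\hat s)e^{-\lambda d(s,x,\hat s)}\in[0,\lambda].$$
By strict convexity of $-\log$, this function does not depend on the minimizer. The optimality conditions are
$$\sum_sP_S(s)\,e^{j_\lambda(s,x)-\lambda d(s,x,\hat s)}\le1\quad\text{for all }x,\hat s,\tag{1}$$
with equality when $q_x(\hat s)>0$.

We call a law $P=P_S(s)p_\lambda(x)q_x(\hat s)e^{j_\lambda-\lambda d}$ of this form *$\lambda$-optimal*. Under it, $I_x:=I(S;\widehat S|X=x)$ equals $\mathbb E[j_\lambda-\lambda d\mid X=x]$. Its cost $D_P$, its rate $I_P=I(S;\widehat S|X)$ and its input entropy $H_P$ satisfy
$$\lambda D_P+I_P=\sum_xp_\lambda(x)F_x(\lambda)=F(\lambda)+H_P.\tag{2}$$
In particular, $D_P$ is a supergradient of $F$ at $\lambda$. Also, $p_\lambda(x)\ge e^{-\lambda}/|\mathcal X|$.

**Quantization.** We need a version of the upper bound of [8] that tolerates a rate mismatch. The proof uses the tilting argument of Bahadur and Ranga Rao [14].

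**Lemma 9.** *Fix $\varepsilon>0$ and a $\lambda$-optimal law. Let $n$ be large, let $\theta\ge0$, and let $x_{1:n}$ satisfy $\bar I:=\sum_iI_{x_i}\ge\varepsilon n$. Some codebook of $\lfloor e^\theta\rfloor$ words $\hat s_{1:n}$ satisfies*
$$\lambda\,\mathbb E\min_{\hat s_{1:n}}\sum_id(S_i,x_i,\hat s_i)\le\sum_iF_{x_i}(\lambda)-\theta+\tfrac12\log n+C\log\log n+C\frac{(\theta-\bar I)^2}n .$$

*Proof.* Draw the codewords independently from $\prod_iq_{x_i}$. Fix the source block, and let $Z$ be the total cost of one codeword. Put
$$J(\mu)=-\log\mathbb Ee^{-\mu Z},\qquad \iota(\mu)=J(\mu)-\mu J'(\mu).$$
Under the law tilted by $e^{-\mu Z}$, the variable $Z$ is a sum of $n$ independent terms in $[0,1]$. Its mean is $J'(\mu)$ and its variance is $v(\mu)=-J''(\mu)\le n$.

We have $\iota(0)=0$ and $\iota'(\mu)=\mu v(\mu)$. The values of $v$ on $[0,2\lambda]$ are within a constant factor of one another, because the tilted laws of each letter have bounded density ratios.

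Set $\theta'=\theta-\frac12\log n-2\log\log n$ and $z=|\theta'-\bar I|+|\iota(\lambda)-\bar I|$. We claim that, on average over the codebook,
$$\lambda\,\mathbb E\min Z\le J(\lambda)-\theta'+Cz^2/n+C.\tag{3}$$

Suppose first that $z\le c_1n$, with $c_1$ small. Then $\iota(\lambda)\ge\varepsilon n/2$, so $v\ge cn$ on $[0,2\lambda]$. Hence $\iota(\mu)=\theta'$ for some $\mu\in[\lambda/2,2\lambda]$ with $|\mu-\lambda|\le Cz/n$.

For a large constant $C_1$, the Berry–Esseen theorem gives tilted probability at least $c/\sqrt n$ to the event $J'(\mu)-C_1<Z\le J'(\mu)$. Undoing the tilt,
$$\mathbb P\{Z\le J'(\mu)\}\ge ce^{-\theta'}/\sqrt n=ce^{-\theta}\log^2n .$$
So $\min Z\le J'(\mu)$ except with probability $e^{-c\log^2n}$. Moreover,
$$\lambda J'(\mu)+\theta'=J(\mu)+(\lambda-\mu)J'(\mu)\le J(\lambda)+n(\lambda-\mu)^2 .$$
This proves (3) in the first case.

If $z>c_1n$, then (3) follows from $Z\le n$, $J\ge0$ and $\lambda n+\theta'\le2\lambda n+z\le Cz^2/n$.

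Finally, average (3) over the source. We have $\mathbb EJ(\lambda)=\sum_iF_{x_i}(\lambda)$, $\mathbb E\iota(\lambda)=\bar I$ and $\operatorname{Var}\iota(\lambda)\le Cn$. Therefore $\mathbb Ez^2\le C(\theta-\bar I)^2+Cn$. ∎

**Schedules.** A *schedule* consists of $\lambda_k$-optimal laws and real numbers $n_k\ge L^{3/2}$, for $1\le k\le K+1$. The $k$-th law has input law $p_k$, cost $D_k$, rate $I_k\ge\varepsilon$ and input entropy $H_k$. We require
$$n_kI_k=n_{k+1}H_{k+1}\quad(k\le K),\qquad n_1+\dots+n_K+2n_{K+1}=N.\tag{4}$$
Consecutive values of $n_k$ are then within a constant factor of each other.

**Encoding.** Node 1 sends $K+1$ words of variable length. Starting from $e_0=0$, put $\theta_k=H_k(n_k-e_{k-1})$.

The $k$-th dictionary consists of the strings along which $-\sum_i\log p_k(x_i)$ first reaches $\theta_k$ at the last letter, as in Tunstall coding [15]. It is prefix-free. The $p_k$-probabilities of its words sum to one, and each is at most $e^{-\theta_k}$. Partition the circle $\mathbb R/\mathbb Z$ into half-open arcs with these lengths.

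Let $M_k=\lfloor e^{\theta_k}\rfloor$, and let $\omega_k$ be a fresh shared uniform point of the circle. To send an index $i\in\{0,\dots,M_k-1\}$, Node 1 transmits the word whose arc contains $\omega_k+i/M_k$. Distinct indices give distinct words. The shift $\omega_k$ plays the role of the one-time pad in [5].

Let $m_k$ be the length of the transmitted word, and put $\delta_k=m_k-\theta_k/H_k$. For $k\le K$, let $e_k$ be $\delta_k$ clipped to $[-n_{k+1}/2,n_{k+1}/2]$.

The first word carries the index $0$. When word $k\le K$ ends, Node 1 quantizes the $m_k$ source letters observed during it. It uses the codebook of Lemma 9 for the $k$-th law, this word, $\theta=\theta_{k+1}$ and parameter $\varepsilon/2$. If the hypothesis of the lemma fails, it uses an arbitrary codebook. Word $k+1$ carries the resulting index. This encoder is strictly causal.

**Decoding.** Node 2 parses the words in order, computing each dictionary from the earlier words. It recovers the indices and outputs the corresponding codewords. Its remaining actions are arbitrary.

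**Lemma 10.** *For every schedule, with $\ell_k=\lambda_*(D_k-D)+I_k-H_k$,*
$$\lambda_*\Delta_N\le\sum_{k\le K}\Big(n_k\ell_k+\frac{\lambda_*}{2\lambda_k}\log n_k\Big)+O(K\log L+n_1+n_{K+1}).$$

*Proof.* First run the scheme on an infinite source. Given the source and the earlier words, word $k$ is an i.i.d. $p_k$ string stopped at its threshold. The words are therefore independent of the source. Also, $cn_k\le m_k\le Cn_k$.

For a bounded function $g$, let $G$ be the sum of $g(X_t)-\mathbb E_{p_k}g$ over word $k$. This is a stopped martingale, so $\mathbb EG=0$ and $\mathbb EG^2=O(n_k)$. By Azuma's inequality, $|G|$ exceeds any fixed positive multiple of $n_k$ with probability at most $2e^{-cn_k}$.

Take $g=-\log p_k$, for which $\delta_k=(O(1)-G)/H_k$, and then take $g(x)=I_x$. Outside an event of probability $N^{-10}$, no clipping occurs, $|\delta_{K+1}|\le n_{K+1}$, and Lemma 9 applies to every block. Furthermore,
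$$\mathbb Em_k=n_k+O(1),\qquad\mathbb E\theta_{k+1}=n_kI_k+O(1),\qquad\mathbb E\Big(\theta_{k+1}-\sum_{t\in\text{word }k}I_{X_t}\Big)^2=O(n_k).$$
By Lemma 9, Wald's identity and (2), block $k$ has expected cost at most
$$n_kD_k+\frac{\log n_k}{2\lambda_k}+O(\log L).$$

Without clipping, $m_1+\dots+m_k=n_1+\dots+n_k+\delta_k$. So outside the exceptional event all words end by time $N$, and at most $3n_{K+1}$ stages follow block $K$. The exceptional event contributes $o(1)$ to the cost. Finally, (4) gives
$$\sum_{k\le K}n_k(I_k-H_k)=n_{K+1}H_{K+1}-n_1H_1,$$
and the bound follows. ∎

## 4 Proof of Theorems 3 and 5

The proof has five steps.

1. Suitable schedules give the upper bounds.
2. An exponentially small set of length-$n$ strings has, after trimming, mass at most about $n^{-1/2}$ under every nondegenerate product law.
3. Each window on which the encoder commits to such a set therefore costs about $\frac12\log n$.
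4. The encoder commits on every window that is long compared with its backlog.
5. Optimizing over the backlog gives the lower bounds.

### Step 1. The upper bounds

*Theorem 3.* A $\lambda_*$-optimal law has $D_P=F'(\lambda_*)=D$, so $I_P=H>0$ by (2). Keep its $p_{\lambda_*}$ and $q_x$ fixed. For all $\lambda$,
$$F(\lambda)\le\mathbb E\Big[-\log\sum_{\hat s}q_X(\hat s)e^{-\lambda d(S,X,\hat s)}\Big]-H,$$
with equality at $\lambda_*$. Thus $-F''(\lambda_*)\ge\mathbb E\operatorname{Var}(d\mid S,X)$. If this variance vanished, we would have $P(\hat s|s,x)=q_x(\hat s)$ and $I_P=0$. Hence $V>0$.

Let $\lambda=\lambda_*(1+u)$ with $u\to0$. By (2), a $\lambda$-optimal law satisfies
$$I_P-H_P=\lambda\psi'(\lambda)-\psi(\lambda)\sim Vu,$$
$$\lambda_*(D_P-D)+I_P-H_P=(\lambda-\lambda_*)\psi'(\lambda)-\psi(\lambda)\sim Vu^2/2.\tag{5}$$
Choose
$$K_0=\Big\lceil\big(12\pi^2H^2N/(VL)\big)^{1/3}\Big\rceil,\qquad k_0=\lceil N^{1/8}\rceil,\qquad K+1=K_0-2k_0,$$
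and put $y_k=\sin^2\big(\pi(k+k_0)/K_0\big)$.

The ratios $y_{k+1}/y_k$ tend to $1$ uniformly. By continuity and (5), there are slopes $\lambda_k\to\lambda_*$, uniformly in $k\le K$, with $I_k/H_k=y_{k+1}/y_k$. Put $\lambda_{K+1}=\lambda_*$ and $n_k=\sigma y_k/H_k$.

The first condition in (4) holds for every $\sigma$. The second fixes $\sigma\sim2HN/K_0$. The shortest blocks, including the first and the last, have length of order $N^{1/4}L$. By (5),
$$\sum_{k\le K}n_k\ell_k\sim\frac{\sigma H}{2V}\sum_{k\le K}\frac{(y_{k+1}-y_k)^2}{y_k}\sim\frac{\sigma H}{2V}\cdot\frac{2\pi^2}{K_0}\sim\frac{K_0L}6 .$$
Also, $\log n_k\le(\frac23+o(1))L$. Lemma 10 now gives
$$\lambda_*\Delta_N\le(1+o(1))\frac{K_0L}2=(1+o(1))\Big(\frac{3\pi^2H^2NL^2}{2V}\Big)^{1/3}.$$

*Theorem 5.* Limits of $\lambda$-optimal laws as $\lambda\to\lambda_*\pm$ are $\lambda_*$-optimal. Their costs are $F'(\lambda_*\pm)$, so their rates are $I_\pm$ by (2). In particular, $I_-\ge0$. Mixtures of these laws are $\lambda_*$-optimal and realize every rate between $I_-$ and $I_+$. All of them have $\ell_k=0$.

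Fix $\varepsilon\in(0,H)$, and put $\rho_+=I_+/H$ and $\rho_-=\max(I_-,\varepsilon)/H$. Let $K_\pm=\lfloor\log(N/L^{7/4})/|\log\rho_\pm|\rfloor$. Use rate $\rho_+H$ for $K_+$ blocks and then rate $\rho_-H$ for $K_-$ blocks, and scale the lengths to satisfy (4).

The lengths rise geometrically from order $L^{7/4}$ to order $N$, and then fall back. Lemma 10 gives
$$\lambda_*\Delta_N\le(1+o(1))\frac{L^2}4\Big(\frac1{\log\rho_+}+\frac1{\log(1/\rho_-)}\Big).$$
Let $\varepsilon\to0$.

### Step 2. Small sets are thin

Let $T_\tau$ be the operator on $L^2(P_S^n)$ that redraws each coordinate from $P_S$, independently with probability $1-e^{-\tau}$. There is $\alpha>0$, depending only on $P_S$, such that
$$\|T_\tau f\|_2\le\|f\|_{1+e^{-4\alpha\tau}}$$
for all $n$, $\tau$ and $f$ [16, Section 3]. Applied to an indicator, this gives small-set expansion, a property going back to [17]:
$$\langle\mathbf 1_A,T_\tau\mathbf 1_A\rangle=\|T_{\tau/2}\mathbf 1_A\|_2^2\le P_S^n(A)^{1+\tanh(\alpha\tau)}.\tag{6}$$

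**Lemma 11.** *Let $n\le N$, and let $A\subset\mathcal S^n$ satisfy $P_S^n(A)\le e^{-n/L}$. There is a set $A^\circ\subset A$ such that*
$$P_S^n(A\setminus A^\circ)\le N^{-3}P_S^n(A)\qquad\text{and}\qquad Q(A^\circ)\le L^5/\sqrt n$$
*for every product law $Q=\bigotimes_iQ_i$ with $|\log(Q_i/P_S)|\le4\lambda_*$.*

*Proof.* If $n\le L^{10}$ or $A$ is empty, take $A^\circ=A$. Otherwise put $\tau=L^3/n$ and $m=\lfloor\sqrt n/L^4\rfloor$. Let $Z_0,Z_1,\dots$ be the Markov chain with kernel $T_\tau$. Define $A^\circ$ as the set of points of $A$ from which the chain returns to $A$ within $m$ steps with probability at most $1/2$.

If $Z_0\sim P_S^n$, then (6) gives $\mathbb P\{Z_i\in A\mid Z_0\in A\}\le e^{-\alpha L^2/2}$ for every $i\ge1$. By the union bound and Markov's inequality,
$$P_S^n(A\setminus A^\circ)\le2me^{-\alpha L^2/2}P_S^n(A).$$
This proves the first claim.

Now let $Z_0\sim Q$, and let $Q^{(i)}$ be the law of $Z_i$. We use a last-exit decomposition. The events
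$$\{Z_i\in A^\circ,\ Z_{i+1}\notin A,\dots,Z_{i+m}\notin A\},\qquad0\le i\le m,$$
are disjoint, and the $i$-th has probability at least $Q^{(i)}(A^\circ)/2$. So for some $i\le m$,
$$Q^{(i)}(A^\circ)\le\frac2{m+1}\le\frac{2L^4}{\sqrt n}.$$

The law $Q^{(i)}$ is the product of the laws $(1-\delta)Q_l+\delta P_S$, where $\delta\le m\tau\le1/(L\sqrt n)$. Under $Q$, the variable $\log(Q/Q^{(i)})$ is a sum of $n$ independent terms, each of size $O(\delta)$ and mean $O(\delta^2)$. By Hoeffding's inequality it exceeds $1$ with probability at most $e^{-cL^2}$. Hence
$$Q(A^\circ)\le e\,Q^{(i)}(A^\circ)+e^{-cL^2}\le L^5/\sqrt n.\qquad∎$$

### Step 3. The cost of a commitment

Fix an optimal deterministic code. Put
$$d_t=d(S_t,X_t,\widehat S_t),\qquad r_t(\lambda)=e^{j_\lambda(S_t,X_t)-\lambda d_t},\qquad w_t(\lambda)=p_\lambda(X_t)\,r_t(\lambda).$$
With $\xi_t(\lambda)=j_\lambda(S_t,X_t)-F_{X_t}(\lambda)$, we have
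$$-\log w_t(\lambda)=\lambda(d_t-D)+\psi(\lambda)-\xi_t(\lambda).\tag{7}$$
By strict causality, the $\xi_t(\lambda)$ are bounded martingale differences.

We use a lossy Kraft inequality, in the spirit of [18]. Let the slopes $\lambda_t$ be deterministic, and let $\nu$ be a law on $\mathcal X^{N-a}$, possibly depending on $S_{1:a}$. Then
$$\mathbb E\Big[\nu(X_{a+1:N})\prod_{t>a}r_t(\lambda_t)\ \Big|\ S_{1:a}\Big]\le1.\tag{8}$$
To see this, fix $S_{1:a}$ and a value of $x_{a+1:N}$. These determine $\hat s_{1:N}$. By (1), each measure
$$Q_t(s)=P_S(s)\,e^{j_{\lambda_t}(s,x_t)-\lambda_td(s,x_t,\hat s_t)}\tag{9}$$
has mass at most one. So this value contributes at most $\nu(x_{a+1:N})$ to the expectation.

For a window $W=(a,b]$ of length $n$, let $A_W$ be the set of $u\in\mathcal S^n$ such that the encoder, fed with $(S_{1:a},u)$, outputs the realized string $X_{1:b}$. Call $W$ *committed* if $P_S^n(A_W)\le e^{-n/L}$. Call it *thin* if, in addition, $S_{a+1:b}\in A_W^\circ$.

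**Lemma 12.** *Fix $\mathcal G\subset\{0,\dots,N\}$. Let $\Gamma\ge0$ be the maximum of $\sum_W\log(\sqrt{|W|}/L^5)$ over all families of disjoint thin windows with endpoints in $\mathcal G$. For all deterministic slopes $\lambda_t$,*
$$\sum_{t=1}^N\big[\lambda_t(\mathbb Ed_t-D)+\psi(\lambda_t)\big]\ge\mathbb E\Gamma-|\mathcal G|\log4 .$$

*Proof.* Fix a family $\mathcal W$ of disjoint windows. We show that
$$\mathbb E\Big[\mathbf 1\{\text{all }W\in\mathcal W\text{ are thin}\}\prod_tw_t(\lambda_t)\Big]\le\prod_{W\in\mathcal W}\frac{L^5}{\sqrt{|W|}}.\tag{10}$$

A value $x_{1:N}$ contributes $\prod_tp_{\lambda_t}(x_t)$ times the $\bigotimes_tQ_t$-mass of a set of source strings. Normalizing the measures (9) can only increase this mass, and the normalized measures satisfy the hypothesis of Lemma 11.

Once $x_{1:N}$ is fixed, the set $A_W^\circ$ for $W=(a,b]$ depends only on $s_{1:a}$. We take it to be empty if $W$ is not committed. Drop the requirement that the encoder output $x_{1:N}$, and integrate over the windows from last to first. Each gives a factor of at most $L^5/\sqrt{|W|}$. Summing over $x_{1:N}$ proves (10).

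A family is determined by its sets of left and right endpoints, so there are at most $4^{|\mathcal G|}$ families. Hence $\mathbb E[e^\Gamma\prod_tw_t(\lambda_t)]\le4^{|\mathcal G|}$. Jensen's inequality and (7) finish the proof. ∎

### Step 4. The backlog

Define
$$B_t=-\sum_{i>t}\log w_i(\lambda_*),\qquad\beta_t=\mathbb EB_t=\lambda_*\sum_{i>t}(\mathbb Ed_i-D).$$
The variable $B_t$ plays the role of the backlog, since rate spent after time $t$ on earlier letters appears as excess cost after time $t$.

We have $\beta_0=\lambda_*\Delta_N$ and $B_N=0$. By (8), $\mathbb Ee^{-B_t}\le1$. Hence $\beta_t\ge0$ and $\mathbb EB_t^+\le\beta_t+1$.

**Lemma 13.** *Let $\eta=L^{-3}$ and $E(n)=C\big(n\eta+(\beta_0+1)L^{10}\big)$. There is an event $\Omega$ of probability $1-o(1)$ on which $B_0\le(\beta_0+1)L$, every committed window is thin, and every window $W=(a,b]$ of length $n$ satisfies*
$$\pm(B_b-B_a)\le\frac n\eta\,\psi\big(\lambda_*(1\pm\eta)\big)+E(n),\tag{11}$$
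$$-\log P_S^n(A_W)\ge nH-B_a-E(n).\tag{12}$$

*Proof.* The bound on $B_0$ fails with probability at most $1/L$, by Markov's inequality. Given $S_{1:a}$, the possible sets $A_W$ partition $\mathcal S^n$. So by Lemma 11, a given window is committed but not thin with probability at most $N^{-3}$.

There are $O(N^2)$ windows. By Azuma's inequality, we may assume that $|\sum_{t\in W}\xi_t(\lambda)|\le C\sqrt{nL}$ for all windows and for $\lambda\in\{\lambda_*,\lambda_*(1\pm\eta)\}$. Below we use four instances of (8) for each window. By Markov's inequality, we may assume that all their integrands are at most $N^3$.

For (11), apply (8) from time $0$ with $\nu=\prod_tp_{\lambda_t}$. Take $\lambda_t=\lambda_*(1\pm\eta)$ on $W$ and $\lambda_t=\lambda_*$ elsewhere. By (7),
$$B_0\pm\eta(B_a-B_b)+n\psi\big(\lambda_*(1\pm\eta)\big)+C\sqrt{nL}\ge-3L .$$
Divide by $\eta$, and use $\sqrt{nL}/\eta\le n\eta+L^{10}$.

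For (12), take all slopes equal to $\lambda_*$ and write $p=p_{\lambda_*}$. First apply (8) from time $0$, with $\nu$ the product law whose factors are proportional to $p^{1+\eta}$ on $W$ and equal to $p$ elsewhere. Since $\log\sum_xp(x)^{1+\eta}\le-\eta H+C\eta^2$, this gives
$$-\sum_{t\in W}\log p(X_t)\ge nH-Cn\eta-(B_0+3L)/\eta .$$
Next apply (8) from time $a$, with
$$\nu(x_{a+1:N})=\mathbb P\{X_{a+1:b}=x_{a+1:b}\mid S_{1:a}\}\prod_{t>b}p(x_t).$$
This gives
$$P_S^n(A_W)\,e^{-B_a}\le N^3\prod_{t\in W}p(X_t).$$
Together, these two bounds prove (12). ∎

### Step 5. The lower bounds

*Theorem 3.* By Step 1, $\beta_0=O(N^{1/3}L)$. Let $h=\lfloor N^{2/3}\rfloor$ and $n_{\max}=h\lfloor L\rfloor$. Let $\mathcal G$ consist of the multiples of $h$ in $[0,N]$.

For $n\le n_{\max}$, both $E(n)$ and $n\psi(\lambda_*(1-\eta))/\eta$ are $o(h)$, and $n/L\le h$. So the following two facts hold on $\Omega$:

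- $B_t\ge B_a-h$ whenever $a\le t\le\min(a+n_{\max},N)$;
- a window $(a,a+n]$ with $n\le n_{\max}$ and $nH\ge B_a+2h$ is thin.

Let $n(a)$ be the least positive multiple of $h$ with $n(a)H\ge B_a+2h$. Starting from $a=0$, cut the horizon into consecutive segments of length $\min(n(a),n_{\max})$, truncating the last one at $N$.

For $t$ in the segment that starts at $a$,
$$n(a)H\le B_a^++(2+H)h\le B_t^++(3+H)h.$$
Hence the sum of $H/(B_t^++(3+H)h)$ over any one segment is at most $1$. The number of segments is thus at least the sum of this quantity over all $t$.

All segments are thin, except possibly the last one and at most $N/n_{\max}$ segments with $n(a)>n_{\max}$. Each thin segment contributes at least $\frac12\log h-5\log L\sim L/3$ to $\Gamma$.

For a positive variable $Z$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_\Omega/Z]\ge\mathbb P(\Omega)^2/\mathbb EZ$. Therefore
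$$\mathbb E\Gamma\ge\sum_{t=1}^N\frac\gamma{\beta_t+Ch}-O(N^{1/3}),\qquad\text{where }\gamma\sim\frac{HL}3 .$$

Apply Lemma 12 with $\lambda_t=\lambda_*(1+u_t)$, where $u_t$ is nonincreasing. Since $\lambda_t(\mathbb Ed_t-D)=(1+u_t)(\beta_{t-1}-\beta_t)$, summation by parts gives
$$(1+u_1)\beta_0\ge\sum_{t<N}\Big[(u_t-u_{t+1})\beta_t+\frac\gamma{\beta_t+Ch}\Big]-\sum_t\psi(\lambda_t)-O(N^{1/3}).$$
By the inequality of arithmetic and geometric means, each bracket is at least
$$2\sqrt{\gamma(u_t-u_{t+1})}-Ch(u_t-u_{t+1}).$$
This bound no longer involves the unknown backlog.

Take $u_t=(\gamma/(NV^2))^{1/3}\,v(t/N)$, for a fixed nonincreasing $v\in C^1[0,1]$. Then $\psi(\lambda_t)=(1+o(1))Vu_t^2/2$ uniformly, and $h(u_1-u_N)=O(N^{1/3}L^{1/3})$. Passing to Riemann integrals,
$$\beta_0\ge\Big(\frac{\gamma^2N}V\Big)^{1/3}\left(\int_0^1\Big(2\sqrt{-v'(y)}-\frac{v(y)^2}2\Big)dy-o(1)\right).\tag{13}$$

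For $v$ we use the velocity along a radial Kepler orbit, whose minimizing property is classical [19]:
$$y=\frac{\varphi-\sin\varphi}{2\pi},\qquad v=(2\pi)^{1/3}\cot\frac\varphi2,\qquad0<\varphi<2\pi .$$
Since $dy=\pi^{-1}\sin^2(\varphi/2)\,d\varphi$, direct integration gives
$$\int_0^1\sqrt{-v'}\,dy=\int_0^1v^2\,dy=(2\pi)^{2/3}.$$
This function is unbounded, so apply (13) to $v(\varepsilon+(1-2\varepsilon)y)$ and then let $\varepsilon\to0$. We obtain
$$\lambda_*\Delta_N\ge(1-o(1))\,\frac32(2\pi)^{2/3}\Big(\frac{H^2L^2N}{9V}\Big)^{1/3}=(1-o(1))\Big(\frac{3\pi^2H^2NL^2}{2V}\Big)^{1/3}.$$
This matches Step 1 and proves Theorem 3. ∎

*Theorem 5.* Now $\beta_0=O(L^2)$, so $E(n)=o(n)$ uniformly for $n\ge L^{13}$. Apply (11) to the windows $(0,a]$ and $(a,N]$. On $\Omega$, whenever $\min(a,N-a)\ge L^{14}$,
$$B_a\le a\,(I_+-H+o(1)),\qquad B_a\le(N-a)(H-I_-+o(1)).$$

Fix $\rho_+>I_+/H$. By (12), every window $(a,\lceil\rho_+a\rceil]$ between times $L^{14}$ and $N/2$ is thin. Lay such windows end to end over this range.

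If $I_->0$, also fix $0<\rho_-<I_-/H$. The windows $(a,N-\lfloor\rho_-(N-a)\rfloor]$ with $N/2\le a\le N-L^{14}$ are thin for the same reason. Lay these end to end, starting from $\lceil N/2\rceil$.

Let $\mathcal G$ be the set of the $O(L)$ endpoints. Lemma 12 with $\lambda_t=\lambda_*$ gives
$$\lambda_*\Delta_N\ge(1-o(1))\frac{L^2}4\Big(\frac1{\log\rho_+}+\frac1{\log(1/\rho_-)}\Big),$$
where the second fraction is absent if $I_-=0$. Let $\rho_\pm\to I_\pm/H$. ∎

## 5 Proof of Theorem 6

We replace the chain of channel codes by one terminated random tree code [20]. Take a law in Theorem 2 with cost $D$, and put $R=I(X;Y)$. If $R=0$, then $(X,U)$ is independent of $S$, and some constant pair $(x,u)$ has cost at most $D$. So assume $R>0$.

Use $K=\lfloor N/n\rfloor$ blocks of length $n=\lceil\sqrt{NL}\rceil$, and put $b=\lfloor nR/\log2\rfloor$.

**Encoding.** For each $k\le K$, attach to every string of $kb$ bits an independent word drawn from $P_X^n$. Node 1 keeps a queue of bits. At the start of each block it removes $b$ bits, padding with zeros if necessary. It sends the word attached to the string of all bits removed so far. Each word is fresh, so the transmitted letters are i.i.d. and independent of the source.

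At the end of a block, Node 1 describes a sample of $U_{1:n}$ from $P_{U|SX}^n$. It conditions on a quantized likelihood ratio, as in [21]. Define the level
$$\ell=\Big\lceil\sum_i\log\frac{P(U_i|S_i,X_i)}{P(U_i|X_i)}\Big\rceil .$$
Node 1 first draws $\ell$ from its conditional law $\mu$ given the source and input blocks. Given also $\ell$, the law of $U_{1:n}$ is at most $e^\ell/\mu(\ell)$ times $P_{U|X}^n$. Rejection sampling from a shared list of $P_{U|X}^n$ words therefore returns an exact sample, at an index $T$ with conditional mean $e^\ell/\mu(\ell)$.

There are $O(n)$ levels, so $\mathbb E[Te^{-\ell}]=O(n)$. With probability $1-O(1/N)$, every block has $T\le e^\ell N^4$. Node 1 appends to the queue a flag $1$ and a self-delimiting code for $T$. On this event, these take at most $\ell/\log2+O(L)$ bits.

The described triples $(S_t,X_t,U_t)$ are i.i.d., with $I(U;S|X)\le R$. Also, $KL=O(n)$. By Hoeffding's inequality, with probability $1-O(1/N)$ every run of $m$ consecutive blocks produces at most $mb+Cn$ bits.

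The queue then never exceeds $Cn$ bits, so it empties within a bounded number of blocks once descriptions stop. Let $A$ be a large constant. By leaving $A+O(1)$ final blocks undescribed, Node 1 ensures on this event that the last $A$ blocks carry only zeros.

**Decoding.** Node 2 looks for a path in the tree that ends with $A$ zero blocks and satisfies, for every $k\le K-A$,
$$\sum_{t\in\text{blocks }k,\dots,K}\log\frac{P_{Y|X}(Y_t|x_t)}{P_Y(Y_t)}\ge\Big(K-k+1-\frac A2\Big)nR .$$
Since $n^2\ge NL$, Hoeffding's inequality shows that the true path passes with probability $1-O(1/N)$ when $A$ is large.

At most $e^{(K-k+1-A)nR}$ candidate paths leave the true path at block $k$. Their words from block $k$ onward are independent of the channel outputs. By Markov's inequality, each passes with probability at most $e^{-(K-k+1-A/2)nR}$. So some wrong path passes with probability at most $Ke^{-AnR/2}$.

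Node 2 thus recovers the inputs and all described $U$-blocks with probability $1-O(1/N)$. It then draws $\widehat S_t$ from $P_{\widehat S|UY}$. Only $O(n)$ stages are undescribed, so the expected total cost is at most $ND+O(\sqrt{N\log N})$. ∎
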